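# A sharp threshold for positive semi-definite covariance estimation with missing response data, and the limits of imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

With complete data, the residual covariance matrix of a multivariate regression estimates the variance of any pre-specified score at the root-$n$ rate, whatever the number $q$ of responses. When responses are missing completely at random, unbiased surrogate matrices keep this property but can be indefinite. Imputation, likelihood methods and projection all return positive semi-definite matrices. We determine when the two properties can coexist. Near any well-conditioned error covariance, and for column-specific missing rates, the critical sample size is

$$n^*=\min_{\|F\|<\kappa<1}\ \frac{\kappa}{1-\kappa}\,\mathrm{Tr}\{(\kappa I-F)^{-1}\},$$

where $F$ is the fraction of missing information for the regression coefficients, assumed to have no outlying eigenvalues. Above $n^*$, a new unbiased surrogate is root-$n$ consistent and, with high probability, positive definite. Below $n^*$, every positive semi-definite estimator is inconsistent for some fixed score. In particular, no single or multiple imputation method is consistent with asymptotically fewer than $q/(1-\sqrt{\bar\rho})^2$ samples, where $\bar\rho$ is the average missing rate. We also construct a single imputation that is root-$n$ consistent once $n\ge Cq$.

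## 1 Introduction

Methylation studies often summarize many CpG sites by a weighted sum, such as a regional average or an epigenetic clock. The weights come from outside the study, and whoever deals with the missing calls usually does not know which weights will be used later. For complete data this is harmless, since one sample covariance matrix serves every fixed choice of weights. This paper determines when the same is true of incomplete data.

### 1.1 Motivation

Alam et al. (2025) proposed `missoNet` for multivariate regression with missing responses. They argue that imputation is unreliable when sites outnumber samples, and work instead with the unbiased surrogates of Loh and Wainwright (2012). Because their surrogate for the error covariance can be indefinite, they then project it onto the positive semi-definite (PSD) cone, following Datta and Zou (2017).

This raises two questions. Is the unreliability of imputation a defect of current algorithms, or of all possible ones? And can an indefinite surrogate be repaired without reintroducing bias? The questions are linked, because the covariance matrix of any completed data set is PSD.

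Existing theory does not settle either. Errors for incomplete data are usually measured in a matrix norm (Lounici, 2014; Park et al., 2021). Positivity is then almost free, since projecting in that norm at most doubles the error. Jurczak and Rohde (2017) showed that, for identity covariance and a common missing rate $\rho$, the pairwise covariance matrix becomes indefinite at $q/n=(1-\sqrt\rho)^2$. Their result describes one estimator and leaves open whether another could do better.

The literature on uncongenial imputation studies given imputation models in fixed dimension (Meng, 1994; Robins and Wang, 2000). Recent high-dimensional lower bounds concern non-ignorable missingness (Verchand et al., 2026). Positivity is known to conflict with exact unbiasedness for variance components and quantum states (LaMotte, 1973; Schwemmer et al., 2015), but such results do not exclude a vanishing bias. Closest in spirit are the plug-in property of Bickel and Ritov (2003) and the work of Abowd et al. (2021) on the per-query cost of releasing private statistics as microdata.

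### 1.2 Summary of the results

We give the estimator a working covariance that is correct up to a small relative error $\eta$. We ask only that it estimate the variance of one fixed score, which it is not told. Our results are as follows.

1. If $n\ge(1+\epsilon)n^*$, an information-weighted surrogate is unbiased, root-$n$ consistent and, with high probability, positive definite (Theorem 1).
2. Below this threshold no PSD estimator is consistent, however small the fixed $\eta$ and whatever its computational cost (Theorem 2 and Corollary 1). When $q/n$ is large, none improves by more than a constant factor on ignoring the data.
3. A single imputation attains the root-$n$ rate when $n\ge Cq$ (Theorem 3).

Imputation therefore needs a sample size of order $q$, whereas the indefinite surrogates need no relation between $n$ and $q$.

The main step is a rigidity property (Proposition 1). Every consistent estimator must agree with one specific matrix when tested against the resolvents of that matrix, so it cannot remove that matrix's negative spectrum.

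Section 2 formulates the problem and Section 3 defines the estimators. Section 4 states the results, Section 5 evaluates the threshold in examples, and Section 6 concludes. All proofs are in the Appendix.

### Notation:

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\odot$ and $\oslash$ denote elementwise product and division, and $\preceq$ is the PSD order. Positive constants $c,C$ may change between lines. They depend only on the constant $K$ of Assumption 1 and on the fixed parameters of the statement at hand, and never on $n$, $q$ or $\eta$.

## 2 Methods

Let $y_i=B^{*\top}x_i+\varepsilon_i\in\mathbb R^q$ for $i=1,\dots,n$, with independent errors $\varepsilon_i\sim N(0,\Sigma)$. Entry $y_{ij}$ is missing with known probability $\rho_j$, independently of everything else. Let $w_i\in\{0,1\}^q$ be the indicator of the observed set $O_i$, and put $\bar\rho=q^{-1}\sum_j\rho_j$.

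We treat $B^*$ as known. This only strengthens the lower bounds, and Section 4.1 comments on estimating it. The data are then the masks and the zero-filled residuals $z_i=w_i\odot\varepsilon_i$. The pairwise surrogate is

$$\widehat S=\Big(\frac1n\sum_i z_iz_i^\top\Big)\oslash\mathbb E(w_1w_1^\top).$$

Fix a working covariance $\Sigma_0$, for example one with a sparse inverse. For $0<\eta\le 1/2$ define

$$\mathcal N_\eta=\{\Sigma:(1-\eta)\Sigma_0\preceq\Sigma\preceq(1+\eta)\Sigma_0\}.$$

An estimator $M$ is any symmetric matrix computed from the data, possibly using $\Sigma_0$, $\eta$ and independent randomization. Its risk is

$$R_\eta(M)=\sup_{\Sigma\in\mathcal N_\eta}\ \sup_{\|v\|=1}\ \mathbb E_\Sigma\min\{1,|v^\top(M-\Sigma)v|\}.\tag{1}$$

We call $M$ *consistent* if $R_\eta(M)\to0$. The supremum over $v$ lies outside the expectation, so this is far weaker than consistency in operator norm.

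An *imputation* produces one or more completed data sets. An analyst who computes the residual variance of $v^\top y$ in each and averages, as in Rubin's (1987) rule, reports $v^\top Mv$ for a matrix $M\succeq0$ that does not depend on $v$. Lower bounds for PSD estimators therefore apply to every imputation method. They also apply to EM estimates, posterior means and projected surrogates.

For a set $O$, let $J_O$ be the $q\times q$ matrix that equals $\{(\Sigma_0)_{OO}\}^{-1}$ on $O\times O$ and is zero elsewhere. Averaging over the random observed set, define

$$J=\mathbb E J_O,\qquad F=I-J^{1/2}\Sigma_0J^{1/2}.$$

A complete row carries Fisher information $\Sigma_0^{-1}$ about its mean, and an incomplete row carries $J$ on average. The eigenvalues of $F$ are thus the classical fractions of missing information for the regression coefficients (Dempster et al., 1977). They lie in $[0,1)$. Since $\mathrm{Tr}(\Sigma_0J_O)=|O|$, their average is $\bar\rho$.

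The critical sample size is

$$n^*=\min_{\|F\|<\kappa<1}\ \frac{\kappa}{1-\kappa}\,\mathrm{Tr}\{(\kappa I-F)^{-1}\}.\tag{2}$$

The minimum of $\kappa/\{(1-\kappa)(\kappa-t)\}$ over $t<\kappa<1$ is $(1-\sqrt t)^{-2}$. Jensen's inequality and monotonicity therefore give

$$\frac{q}{(1-\sqrt{\bar\rho})^2}\le n^*\le\frac{q}{(1-\sqrt{\|F\|})^2}.\tag{3}$$

## 3 Estimation

### 3.1 An information-weighted surrogate

Let $\mathcal V(A)=\mathbb E\{(J_O-J)A(J_O-J)\}$, where the expectation is over a fresh mask. Define

$$\check S=J^{-1}\Big\{\frac1n\sum_i J_{O_i}z_iz_i^\top J_{O_i}-\mathcal V(\widehat S)\Big\}J^{-1}.\tag{4}$$

The first term weights each row by its working precision, as in Rao's (1971) quadratic estimators. The second removes the bias caused by the randomness of these weights.

### 3.2 A calibrated imputation

Split the rows into two halves. Impute each half as follows, taking as $\Sigma_0$ the pairwise surrogate of the other half. Below, $\widehat S$ and all averages refer to the half being imputed, and $\bar w_i=\mathbf 1-w_i$.

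**Stage I.** Compute the working conditional means $\mu_i=\Sigma_0J_{O_i}z_i$ and covariances $V_i=\Sigma_0-\Sigma_0J_{O_i}\Sigma_0$. Let $S_E$ be the average of $\mu_i\mu_i^\top+V_i$.

**Stage II.** Let $\Omega$ be the average of $\bar w_i\bar w_i^\top$, and set $\Delta=(\widehat S-S_E)\oslash\Omega$.

**Stage III.** Draw the completed residuals independently as $\tilde\varepsilon_i\sim N(\mu_i,\ V_i+\Delta\odot\bar w_i\bar w_i^\top)$.

If a stage is undefined, fill the missing residuals with zeros. Observed entries are never altered. When all stages are defined, the average of $\tilde\varepsilon_i\tilde\varepsilon_i^\top$ has conditional expectation exactly $\widehat S$.

## 4 Theoretical properties

**Assumption 1.** For a constant $K\ge2$, we have $K^{-1}I\preceq\Sigma_0\preceq KI$, $\max_j\rho_j\le1-1/K$ and $\bar\rho\ge1/K$.

This is assumed throughout Sections 4.1 and 4.2. It allows some columns to be fully observed. Both directions of the threshold are governed by the quantities

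$$\zeta_i=J^{-1/2}J_{O_i}z_i,\qquad S_\zeta=\frac1n\sum_i\zeta_i\zeta_i^\top,\qquad H=S_\zeta-F.$$

Let $P_0$ be the law of the data when $\Sigma=\Sigma_0$. Under $P_0$ and given its mask, $\zeta_i\sim N(0,T_i)$, where $T_i=J^{-1/2}J_{O_i}J^{-1/2}$ and $\mathbb ET_i=I$. The first lemma controls the fluctuations due to the mask.

**Lemma 1.** *For every $O$ there are vectors $g_1,\dots,g_q$ with $J_{O\cup\{j\}}-J_{O\setminus\{j\}}=g_jg_j^\top$ and $\sum_jg_jg_j^\top\preceq CI$. For every real matrix $A$,*

$$\mathrm{Var}\{\mathrm{Tr}(AJ_O)\}\le\mathbb E\sum_j(g_j^\top Ag_j)^2\le C\|A\|_F^2.$$

### 4.1 Estimation error above the threshold

**Lemma 2.** *For every $\epsilon>0$ there are $\eta,c,C>0$ such that, if $n\ge(1+\epsilon)n^*$ and $\Sigma\in\mathcal N_\eta$, then $H\succeq cI$ with probability at least $1-Ce^{-cn}$.*

**Theorem 1.**

*(a) For all $n$ and $q$, and all $\Sigma$ with $\|\Sigma\|\le2K$, both $\widehat S$ and $\check S$ are unbiased. For every unit $v$, both $v^\top\widehat Sv$ and $v^\top\check Sv$ have variance at most $C/n$.*

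*(b) For every $\epsilon>0$ there are $\eta,c,C>0$ such that, if $n\ge(1+\epsilon)n^*$ and $\Sigma\in\mathcal N_\eta$, then $\check S\succeq cI$ with probability at least $1-Cn^{-1/2}$. Consequently its positive part satisfies $R_\eta(\check S_+)\le Cn^{-1/2}$.*

In the setting of (b), suppose that $B^*$ is replaced by an estimate with $\sum_i\|(\widehat B-B^*)^\top x_i\|^2=o_P(n)$. The matrices with rows $z_i$ and $J_{O_i}z_i$ have operator norm $O_P(\sqrt n)$, and they change by $o_P(\sqrt n)$. So $\check S$ changes by $o_P(1)$ in operator norm. It remains consistent, and positive definite with probability tending to one.

### 4.2 Estimation error below the threshold

We now let $q\to\infty$.

**Assumption 2.** The empirical distribution of the eigenvalues of $F$ converges weakly to a law $\nu$.

This always holds along subsequences. Let $t_+\in(0,1)$ be the right endpoint of the support of $\nu$, and set

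$$\alpha^*=\inf_{t_+<\kappa<1}\ \frac{\kappa}{1-\kappa}\int\frac{\nu(dt)}{\kappa-t}.\tag{5}$$

In Lemmas 3 and 5 and Proposition 1, Assumption 2 holds and $n=\lfloor\alpha q\rfloor$ for a fixed $\alpha>0$. We write $\gamma=1/\alpha$.

**Lemma 3.** *The following hold under $P_0$.*

*(a) For every $\delta>0$, with probability tending to one, $\|S_\zeta\|^{1/2}\le(1+\delta)\sqrt\gamma+C_\delta$. Here $C_\delta$ depends only on $\delta$ and $K$.*

*(b) The spectral distribution of $H$ converges in probability to a compactly supported law $\mu$. It has mean $1-\int t\,d\nu$ and second moment $\gamma+\int(1-t)^2d\nu$.*

*(c) If $\alpha<\alpha^*$, then $\mu((-\infty,0))>0$.*

We need two families of densities on the unit sphere. For symmetric $A$ with $\|A\|\le1/4$, let $\Phi_A=(\tau I-A)^{-1}$, where $\tau\in[3/4,5/4]$ is chosen so that $\mathrm{Tr}\,\Phi_A=q$. Let

$$b_A(x)\propto\exp(q\,x^\top Ax/2)$$

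be the Bingham density. Let $\pi_A$ be the density of $\Phi_A^{1/2}g/\|\Phi_A^{1/2}g\|$ with $g\sim N(0,I)$. The comparison of these two densities comes from the rejection sampler of Kent et al. (2018).

**Lemma 4.** *We have $b_A\le C\pi_A$ and $\pi_A\le r_Ab_A$, for a function $r_A\ge1$ with $\mathbb E_{\pi_A}\log r_A\le18$. Under either density, $\mathbb E\exp\{q(h^\top x)^2/12\}\le C$ for every unit vector $h$.*

By Lemma 3 we can fix $\Lambda\ge1$ such that the event $\mathcal G=\{\|H\|\le\Lambda\}$ has $P_0$-probability tending to one. For a unit vector $x$ and $\theta>0$, put

$$\Sigma_{\theta,x}=\Sigma_0+\theta J^{-1/2}xx^\top J^{-1/2},\qquad s=\frac{n\theta}{q(1+\theta)}.$$

We take $\theta$ small enough that $s\Lambda\le1/4$. Note that $\Sigma_{\theta,x}\in\mathcal N_\eta$ whenever $\theta\le\eta/K^3$. Consider two joint laws for $x$ and the data.

- Under $P_\theta$, first draw $x\sim b_{-sF}$, and then draw the data with covariance $\Sigma_{\theta,x}$.
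- Under $Q_\theta$, first draw the data from $P_0$, and then, on $\mathcal G$, draw $x\sim\pi_{sH}$.

Under $P_\theta$ the vector $x$ precedes the data, so the risk (1) applies to it. Under $Q_\theta$ it is chosen after seeing the data. The next lemma transfers statements from the first law to the second. Its second-moment step follows the analysis of undetectable spikes by Onatski et al. (2013) and Perry et al. (2018).

**Lemma 5.** *For every $\delta\in(0,1)$ there are $\theta_\delta,C_\delta>0$ such that, for all $\theta\le\theta_\delta$ and all events $\mathcal E$,*

$$Q_\theta(\mathcal E\cap\mathcal G)\le\delta+C_\delta P_\theta(\mathcal E)^{1/2}.$$

**Proposition 1 (rigidity).** *For every $\delta\in(0,1)$ there are $\theta_\delta,C_\delta>0$ with the following property. Let $M$ be any estimator with $e:=R_\eta(M)+n^{-1/2}\le1/C_\delta$, and let $0<\theta\le\min(\theta_\delta,\eta/K^3)$. Then*

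$$P_0\Big(\mathcal G\cap\Big\{\tfrac1q\big|\mathrm{Tr}\{(J^{1/2}MJ^{1/2}-H)\Phi_{sH}\}\big|>C_\delta e\Big\}\Big)\le\delta.$$

The matrices $\Phi_{sH}$ are resolvents of $H$. A suitable linear combination of them is PSD and concentrates on the negative eigenvalues of $H$. This gives our main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $n\le\alpha q$ with $0<\alpha<\alpha^*$. There are $c>0$ and an integer $d\ge1$, depending only on $(K,\nu,\alpha)$, such that for every $\eta\in(0,1/2]$,*

$$\liminf_{q\to\infty}\ \inf_{M\succeq0}R_\eta(M)\ge c\,\eta^d.$$

*In particular, no single or multiple imputation is consistent. If $\alpha$ is below a positive constant depending only on $K$, one may take $d=1$.*

The constant estimator $\Sigma_0$ has risk at most $K\eta$, so the bound with $d=1$ has the optimal order. In that same regime, $\widehat S$ has risk $O(n^{-1/2})$.

**Corollary 1 (sharp threshold).** *Let Assumptions 1 and 2 hold, with $\|F\|\to t_+$ and $n/q\to\alpha$.*

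*(a) If $\alpha>\alpha^*$, then $\inf_{M\succeq0}R_\eta(M)=O(n^{-1/2})$ for all sufficiently small $\eta$.*

*(b) If $\alpha<\alpha^*$, then no PSD estimator is consistent, for any $\eta>0$.*

*Under Assumption 1 alone, the conclusion of (b) holds whenever $\limsup\,(1-\sqrt{\bar\rho})^2\,n/q<1$.*

### 4.3 Estimation error of the calibrated imputation

**Theorem 3.** *Suppose that $1/K\le\rho_j\le1-1/K$ for all $j$. There is $C=C(K)$ such that, for $n\ge Cq$, the imputation of Section 3.2 satisfies*

$$\sup_{K^{-1}I\preceq\Sigma\preceq KI}\ \sup_{\|v\|=1}\ \mathbb E\min\Big\{1,\Big|\frac1n\sum_i(v^\top\tilde\varepsilon_i)^2-v^\top\Sigma v\Big|\Big\}\le\frac{C}{\sqrt n}.$$

This procedure needs no prior working covariance. Together with Theorem 2, it shows that the sample size needed for consistent imputation has exact order $q$.

## 5 A numerical illustration

Consider one of the simulation designs of Alam et al. (2025), with AR(1) errors of correlation $0.9$ and missing rate $\rho=0.1$. The form $u^\top\Sigma_0^{-1}u$ is a sum of squared innovations, each involving at most two adjacent sites. Each innovation also appears in $u^\top J_Ou$ when its sites are observed. Hence $J\succeq(1-\rho)^2\Sigma_0^{-1}$, so $\|F\|\le0.19$. By (3),

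$$2.13\,q\le n^*\le3.15\,q.$$

The argument of Lemma 3 also applies to the pairwise surrogate, with $F$ replaced by $\delta(\Sigma_0+\delta I)^{-1}$, where $\delta=\rho/(1-\rho)$. Evaluating (5) numerically for this matrix gives about $16.3$. So $\widehat S$ stays indefinite until $n\approx16q$, while the surrogate (4) is positive definite with a fifth as many samples.

The two CARTaGENE cohorts analysed in that paper have $(n,\bar\rho)=(115,0.12)$ and $(87,0.28)$. The necessary condition $q\le(1-\sqrt{\bar\rho})^2n$ corresponds to about 49 and 19 sites. These are asymptotic formulas evaluated at small sample sizes, but they suggest that the threshold falls at the scale of a single region.

## 6 Discussion and conclusion

Positivity and validity for every fixed score can coexist precisely when a white sample covariance matrix dominates the fraction of missing information. This gives a general reason to avoid imputation in high dimensions, even under Gaussian errors and missingness completely at random.

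It also shows that projection, as in Stage II of `missoNet`, necessarily gives up this validity below the threshold. There is no conflict with guarantees for exactly sparse precision matrices, because our hard instances add a weak dense factor to the working model. Below the threshold, a data provider should release the masks or an unbiased surrogate alongside any completed data set.

The constant $\alpha^*$ is sharp for PSD estimators in a small neighbourhood of the working covariance, when $F$ has no outlying eigenvalues. For imputations, which must also reproduce the observed entries, we have determined the order of the threshold and a lower bound on its constant. The exact constant remains open, as does the case of missingness that is dependent across sites.

## Appendix A: Technical proofs

We use the Efron–Stein, bounded differences, Azuma and Gaussian concentration inequalities (Boucheron et al., 2013), and the following three results.

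**(T1)** (A consequence of the main theorem of Tropp, 2016.) Independent centred $q\times q$ random matrices satisfy
$$\mathbb E\Big\|\sum_iX_i\Big\|^2\le C\log^2(2q)\sum_i\mathbb E\|X_i\|^2.$$

**(T2)** (Marchenko and Pastur, 1967; Pajor and Pastur, 2009.) Let $\zeta_i\in\mathbb R^q$ be i.i.d., centred and isotropic, with $\mathrm{Var}(\zeta_1^\top A\zeta_1/q)\to0$ uniformly over $\|A\|\le1$. Let $q/n\to\gamma\in(0,\infty)$, and let $F$ be deterministic and symmetric with limiting spectral law $\nu$. Then the spectral distribution of $n^{-1}\sum_i\zeta_i\zeta_i^\top-F$ converges in probability to a law $\mu$. Its transform $m(z)=\int(\lambda-z)^{-1}d\mu$ satisfies, for non-real $z$,

$$m(z)=\int\frac{\nu(dt)}{\omega(z)-t},\qquad\omega(z)=\frac1{1+\gamma m(z)}-z.\tag{6}$$

**(T3)** (Vershynin, 2012, Remark 5.40.) Let $a_i\in\mathbb R^q$ be i.i.d. with bounded sub-Gaussian norm, and let $\delta>0$. If $n\ge C_\delta q$, then $\|n^{-1}\sum_ia_ia_i^\top-\mathbb Ea_1a_1^\top\|\le\delta$ with probability at least $1-2e^{-c_\delta n}$.

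We also record some elementary bounds. We have $J_O\Sigma_0J_O=J_O$ and $K^{-1}\mathrm{diag}(w)\preceq J_O\preceq\Sigma_0^{-1}$, where $w$ is the indicator of $O$. Therefore

$$K^{-2}I\preceq J\preceq KI,\qquad0\preceq F\preceq(1-K^{-3})I,\qquad\|T_i\|\le K^3.$$

### A.1 Proof of Lemma 1

Put $O'=O\setminus\{j\}$ and $\sigma_j^2=(\Sigma_0-\Sigma_0J_{O'}\Sigma_0)_{jj}$. This is a conditional variance, so it lies in $[1/K,K]$. Block inversion gives the stated identity with $g_j=(I-J_{O'}\Sigma_0)e_j/\sigma_j$, where $e_j$ is the $j$th coordinate vector.

If $j\notin O$, then $g_j=(I-J_O\Sigma_0)e_j/\sigma_j$. If $j\in O$, applying the identity to $e_j$ gives $g_j=\sigma_jJ_Oe_j$. So each $g_j$ is a bounded multiple of the $j$th column of one of two matrices of bounded norm. Hence $G=(g_1,\dots,g_q)$ satisfies $\|G\|\le C$.

The first variance bound is the Efron–Stein inequality. The second follows from $\sum_j(g_j^\top Ag_j)^2\le\|G^\top AG\|_F^2$. ∎

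### A.2 Proof of Lemma 2

We use the barrier method of Batson et al. (2012), in the randomized form of Srivastava and Vershynin (2013), with the regularizing shifts of Chafaï and Tikhomirov (2018).

Let $\kappa$ attain (2). Then $\kappa>\bar\rho\ge1/K$. Also $q/(1-\kappa)\le n^*\le Cq$, so $1-\kappa\ge c$. Put

$$A_0=n(\kappa I-F),\qquad\phi=\frac{1-\kappa}{\kappa(1+\epsilon)}\le K.$$

Then $A_0\succ0$ and $\mathrm{Tr}A_0^{-1}\le\phi$. Moreover, for a constant $c_0=c_0(K,\epsilon)>0$,

$$\frac1{1+\phi}-\kappa=\frac{\epsilon\kappa(1-\kappa)}{1+\epsilon\kappa}\ge4c_0.\tag{7}$$

*The process.* Fix a large constant $L$ and let $\chi=1-L^{-1/2}$. Given $A_{i-1}\succ0$, set $A=A_{i-1}$ if $A_{i-1}\succeq LI$. Otherwise set $A=A_{i-1}+LI$ and call the step a reset. In both cases $A\succeq LI$. Define

$$U=\frac{\zeta_i^\top A^{-2}\zeta_i}{\mathrm{Tr}A^{-2}},\qquad V=\zeta_i^\top A^{-1}\zeta_i,\qquad\delta_i=\min\Big\{\sqrt L,\frac{\chi^2U}{1+V}\Big\},$$

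and let $A_i=A-\delta_iI+\zeta_i\zeta_i^\top$.

The matrix $A-\delta_iI$ commutes with $A$ and lies between $\chi A$ and $A$. So $A_i\succ0$, and the Sherman–Morrison formula gives

$$\mathrm{Tr}A_i^{-1}-\mathrm{Tr}A^{-1}\le\Big(\frac{\delta_i}\chi-\frac{\chi U}{1+V}\Big)\mathrm{Tr}A^{-2}\le0.$$

Each reset lowers the trace of the inverse by at least $1/(2L)$, so there are at most $2L\phi$ resets. Since $A_n\succ0$, we obtain

$$\lambda_{\min}(H)\ge\frac1n\sum_i\delta_i-\kappa-\frac{2L^2\phi}n.\tag{8}$$

*The expected shift.* Condition on the first $i-1$ rows. Given its mask, $\zeta_i$ is Gaussian with covariance between $(1-\eta)T_i$ and $(1+\eta)T_i$. Hence $\mathbb EU\ge1-\eta$ and $\mathbb EU^2\le C$.

Given the mask, $V$ has mean at most $(1+\eta)\mathrm{Tr}(A^{-1}T_i)$ and variance at most $C\|A^{-1}\|_F^2\le C\phi/L$. By Lemma 1, $\mathrm{Tr}(A^{-1}T_i)$ has variance at most $C\phi/L$, and its mean is at most $\phi$. With $\phi'=(1+\eta)\phi$, it follows that $\mathbb E(V-\phi')_+^2\le C/L$.

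Now use $(1+V)^{-1}\ge(1+\phi')^{-1}-(V-\phi')_+$, together with $\min(\sqrt L,y)\ge y-y^2/\sqrt L$ for $y\ge0$. By Cauchy–Schwarz,

$$\mathbb E\delta_i\ge\frac{1-\eta}{1+(1+\eta)\phi}-\frac C{\sqrt L}.$$

By (7), this is at least $\kappa+3c_0$ for small $\eta$ and large $L$. Since $0\le\delta_i\le\sqrt L$, Azuma's inequality gives $n^{-1}\sum_i\delta_i\ge\kappa+2c_0$ with probability at least $1-e^{-cn}$. The claim follows from (8) when $n\ge2L^2\phi/c_0$. Smaller $n$ are covered by enlarging $C$. ∎

### A.3 Proof of Theorem 1

(a) Let $a_i$ have entries $z_{ij}/(1-\rho_j)$. Then $\widehat S$ is the average of the i.i.d. matrices

$$\widehat S_i=a_ia_i^\top-\mathrm{diag}(\rho_ja_{ij}^2),$$

each of which has mean $\Sigma$. Given the mask, $a_i$ is Gaussian with covariance of bounded norm. Hence $\mathbb E(v^\top\widehat S_iv)^2\le C$, which proves the claims for $\widehat S$.

Since $\mathbb E(J_O\Sigma J_O)=J\Sigma J+\mathcal V(\Sigma)$, the matrix $\check S$ is unbiased. With $u=J^{-1}v$,

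$$v^\top\check Sv=\frac1n\sum_i(u^\top J_{O_i}z_i)^2-\mathrm{Tr}\{\mathcal V(uu^\top)\widehat S\}.$$

The first term has variance at most $C/n$. The matrix $\mathcal V(uu^\top)$ is PSD with bounded trace. Its spectral decomposition and Minkowski's inequality therefore give the same bound for the second term.

(b) Since $\mathcal V(\Sigma_0)=J-J\Sigma_0J=J^{1/2}FJ^{1/2}$, we have

$$J^{1/2}\check SJ^{1/2}=H-J^{-1/2}\{\mathcal V(\Sigma-\Sigma_0)+\mathcal V(\widehat S-\Sigma)\}J^{-1/2}.\tag{9}$$

For every $A$ we have $\|\mathcal V(A)\|\le K^2\|A\|$, so $\|\mathcal V(\Sigma-\Sigma_0)\|\le C\eta$.

For a unit vector $u$ and any fixed vector $a$, Lemma 1 gives

$$u^\top\mathcal V(aa^\top)u=\mathrm{Var}(u^\top J_Oa)\le\mathbb E_O\sum_j(g_j^\top u)^2(g_j^\top a)^2\le C\,\mathbb E_O\max_j(g_j^\top a)^2.$$

Hence $\|\mathcal V(\widehat S_i)\|\le C\,\mathbb E_O\max_j(g_j^\top a_i)^2+C\max_ja_{ij}^2$. Given both masks, each maximum involves $q$ centred Gaussian variables of bounded variance. So $\mathbb E\|\mathcal V(\widehat S_i)\|^2\le C\log^2(2q)$.

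By (T1), and because $q\le n$,

$$\mathbb E\|\mathcal V(\widehat S-\Sigma)\|^2\le C\log^4(2q)/n\le Cn^{-1/2}.$$

Combine (9), Lemma 2 and Markov's inequality, decreasing $\eta$ if necessary. This gives $\check S\succeq cI$ with the stated probability. On that event $\check S_+=\check S$, so the risk bound follows from (a). ∎

### A.4 Proof of Lemma 3

(a) By Lemma 1, changing one coordinate of the mask changes $\mathrm{Tr}\,T_i$ by at most $C$. The bounded differences inequality gives $\max_i\mathrm{Tr}\,T_i\le q+q^{2/3}$ with probability tending to one.

Condition on such masks. For a unit $u\in\mathbb R^n$, the vector $\sum_iu_i\zeta_i$ is Gaussian. Its covariance $\sum_iu_i^2T_i$ has trace at most $q+q^{2/3}$ and norm at most $K^3$. Apply Gaussian concentration on a $\delta'$-net of size at most $(3/\delta')^n$. With probability tending to one,

$$(n\|S_\zeta\|)^{1/2}\le\frac{(q+q^{2/3})^{1/2}+C_{\delta'}\sqrt n}{1-\delta'}.$$

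Taking $\delta'$ small proves (a).

(b) Conditioning on the mask and using Lemma 1 gives $\mathrm{Var}(\zeta_1^\top A\zeta_1)\le C\|A\|_F^2\le Cq\|A\|^2$. So (T2) applies. The support of $\mu$ is compact by (a), and expanding (6) at $z=\infty$ gives the two moments.

(c) Suppose that $\mu$ is carried by $[0,\infty)$. On $(-\infty,0)$ the function $m$ is then analytic, positive and increasing. So $\omega$ is real and analytic there, with $\omega'\le-1$. It decreases from $+\infty$ to

$$\kappa_0=\{1+\gamma m(0-)\}^{-1}<1.$$

Near each $z<0$, the map $\omega$ has an analytic inverse. By (6), the Stieltjes transform of $\nu$ therefore extends analytically across a real interval around $\omega(z)$, and is real on that interval. By Stieltjes inversion, $\nu$ puts no mass there. Hence $\kappa_0\ge t_+>0$.

Letting $z\uparrow0$ in (6), monotone convergence gives

$$\int\frac{\nu(dt)}{\kappa_0-t}=m(0-)=\frac{1-\kappa_0}{\gamma\kappa_0}.$$

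Letting $\kappa\downarrow\kappa_0$ in (5) now yields $\alpha^*\le1/\gamma=\alpha$. This proves the contrapositive of (c). ∎

### A.5 Proof of Lemma 4

The function $\tau\mapsto\mathrm{Tr}(\tau I-A)^{-1}$ is decreasing and crosses $q$ between $1+\lambda_{\min}(A)$ and $1+\lambda_{\max}(A)$. So $\Phi=\Phi_A$ is well defined, and $\frac23I\preceq\Phi\preceq2I$.

Put $u=x^\top\Phi^{-1}x\in[1/2,3/2]$. Then $\pi_A\propto u^{-q/2}$ and $b_A\propto e^{-qu/2}$. Hence $\pi_A=r_Ab_A/\int r_Ab_A$, where

$$r_A=\exp\{\tfrac q2(u-1-\log u)\}\ge1.$$

In particular $\pi_A\le r_Ab_A$.

Under $\pi_A$ we can write $x=\Phi^{1/2}y/\|\Phi^{1/2}y\|$ with $y$ uniform on the sphere. Then $1/u=y^\top\Phi y$, which has mean $1$ and variance at most $8/q$. Since

$$\log r_A\le q(u-1)^2\le\tfrac94\,q\,(1/u-1)^2,$$

we get $\mathbb E_{\pi_A}\log r_A\le18$. By Jensen's inequality, $\int r_Ab_A=1/\mathbb E_{\pi_A}(1/r_A)\le e^{18}$. Thus $b_A\le e^{18}\pi_A$.

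Finally, $(h^\top x)^2\le\frac32(h^\top\Phi^{1/2}y)^2$, which is stochastically dominated by $3y_1^2$. The even moments of $\sqrt q\,y_1$ are at most the Gaussian ones, so $\mathbb E\exp(qy_1^2/4)\le\sqrt2$. This proves the last claim for $\pi_A$, and hence for $b_A$. ∎

### A.6 Proof of Lemma 5

Any auxiliary randomization is counted as part of the data. It does not affect likelihood ratios.

*Step 1: typical directions.* Let $D(x)=\mathbb E_O\sum_j(g_j^\top J^{-1/2}x)^4$. By Lemma 1 and Cauchy–Schwarz,

$$\mathrm{Var}(x^\top T_1x')\le\{D(x)D(x')\}^{1/2}.\tag{10}$$

By Lemma 4, $\mathbb E(h^\top x)^4\le C\|h\|^4/q^2$ under every $b_A$ and $\pi_A$. So $D(x)$ has mean at most $C/q$ under these densities.

Let $\mathcal D=\{x:D(x)\le L/q\}$. By Markov's inequality, we can choose $L=L(\delta)$ so that $\mathcal D^c$ has probability at most $\delta/4$ under each of these densities, and so that $\{r_A>L\}$ has $\pi_A$-probability at most $\delta/4$.

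*Step 2: an approximate likelihood.* Define

$$\varphi(a,y)=(1+\theta a)^{-1/2}\exp\Big\{\frac{\theta y^2}{2(1+\theta a)}\Big\}.$$

By the Sherman–Morrison formula, the likelihood ratio of $\Sigma_{\theta,x}$ to $\Sigma_0$ is

$$\ell_x=\prod_i\varphi(x^\top T_ix,\ x^\top\zeta_i).$$

Replacing each $x^\top T_ix$ by its mean $1$ gives

$$\tilde\ell_x=\prod_i\varphi(1,x^\top\zeta_i)=(1+\theta)^{-n/2}\exp(qs\,x^\top S_\zeta x/2).$$

Consider one row under $P_0$, given its mask. Put $a=x^\top T_1x\in[0,K^3]$ and $y=x^\top\zeta_1\sim N(0,a)$, and define $a',y'$ likewise from $x'$. For small $\theta$, Gaussian integration gives

$$\mathbb E\,\varphi(1,y)=\{1+\theta(1-a)\}^{-1/2},$$

$$\mathbb E\,\frac{\varphi(1,y)^2}{\varphi(a,y)}=\frac{(1+\theta a)^{1/2}}{1+\theta}\Big\{1-\frac{2\theta a}{1+\theta}+\frac{\theta a}{1+\theta a}\Big\}^{-1/2}=:\psi_\theta(a),$$

$$\mathbb E\,\varphi(a,y)\varphi(a',y')=\{1-\theta^2(x^\top T_1x')^2\}^{-1/2}.$$

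Now average over the mask, recalling that $\mathbb Ea=1$.

- The first expression has mean at least $1$, by Jensen's inequality.
- The function $\psi_\theta(a)$ is smooth in $(\theta,a)$, with $\psi_\theta(1)=1$ and $\psi_0\equiv1$. Hence $|\psi_\theta''|\le C\theta$, and $\mathbb E\psi_\theta(a)\le1+C\theta\,\mathrm{Var}(a)$.
- The third expression is at most $1+\theta^2(x^\top T_1x')^2$.

Using (10) and independence of the rows, we obtain for $x,x'\in\mathcal D$

$$\mathbb E_0\tilde\ell_x\ge1,\qquad\mathbb E_0\frac{\tilde\ell_x^2}{\ell_x}\le e^{C\alpha L\theta},\qquad\mathbb E_0\ell_x\ell_{x'}\le e^{\alpha\theta^2\{q(x^\top x')^2+L\}}.\tag{11}$$

*Step 3: the normalizing constant.* Write $b=b_{-sF}$, and let

$$Z=\int\tilde\ell_x\,b(x)\,dx,\qquad Z_1=\int_{\mathcal D}\ell_x\,b(x)\,dx.$$

Then $\mathbb E_0Z_1\ge3/4$. By (11), Lemma 4 and Jensen's inequality, for $12\alpha\theta^2\le1$,

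$$\mathrm{Var}_0Z_1\le e^{\alpha L\theta^2}C^{12\alpha\theta^2}-1.$$

For $x\in\mathcal D$, Cauchy–Schwarz and (11) also give

$$\mathbb E_0|\tilde\ell_x-\ell_x|\le\Big\{\mathbb E_0\frac{(\tilde\ell_x-\ell_x)^2}{\ell_x}\Big\}^{1/2}\le(e^{C\alpha L\theta}-1)^{1/2}.$$

Both bounds tend to zero with $\theta$, uniformly in $q$. Moreover $Z\ge Z_1-\int_{\mathcal D}|\tilde\ell_x-\ell_x|\,b$. So for $\theta\le\theta_\delta$ we have $P_0(Z<1/2)\le\delta/2$, and also $e^{C\alpha L\theta}\le2$.

*Step 4: change of measure.* The prior $b$ was chosen so that $b(x)\tilde\ell_x=Z\,b_{sH}(x)$. Suppose that $\mathcal G$ holds, $Z\ge1/2$ and $r_{sH}(x)\le L$. Lemma 4 then gives $\pi_{sH}(x)\le2L\,b(x)\tilde\ell_x$. Therefore

$$Q_\theta(\mathcal E\cap\mathcal G)\le\delta+2L\int_{\mathcal D}\mathbb E_0(1_{\mathcal E}\tilde\ell_x)\,b(x)\,dx\le\delta+2L\{2P_\theta(\mathcal E)\}^{1/2}.$$

The last step is Cauchy–Schwarz with the middle bound of (11). ∎

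### A.7 Proof of Proposition 1

Put $E=J^{1/2}MJ^{1/2}-H$. Since $x^\top J^{1/2}\Sigma_{\theta,x}J^{1/2}x=1+\theta-x^\top Fx$, we have

$$x^\top Ex=x^\top J^{1/2}(M-\Sigma_{\theta,x})J^{1/2}x-(x^\top S_\zeta x-1-\theta).$$

Work under $P_\theta$, given $x$. The first term is controlled by (1) with $v\propto J^{1/2}x$. With $a=x^\top T_1x$, the variable $x^\top S_\zeta x$ has variance at most $C/n$ and mean

$$\mathbb E(a+\theta a^2)=1+\theta+\theta\,\mathrm{Var}(a).$$

By (10), $\mathrm{Var}(a)\le D(x)$, whose mean over $x$ is at most $C/q$. Thus

$$\mathbb E_{P_\theta}\min(1,|x^\top Ex|)\le Ce.\tag{12}$$

For a constant $\Gamma\le1/e$, consider the event and its counterpart

$$\mathcal B=\mathcal G\cap\{|\mathrm{Tr}(E\Phi_{sH})|>\Gamma eq\},\qquad\mathcal E=\{|x^\top Ex|\ge\Gamma e/600\}.$$

Under $Q_\theta$, condition on data in $\mathcal B$ and write $x=\Phi^{1/2}g/\|\Phi^{1/2}g\|$, with $\Phi=\Phi_{sH}$.

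The Gaussian quadratic form $Y=g^\top\Phi^{1/2}E\Phi^{1/2}g$ has mean $\mathrm{Tr}(E\Phi)$. By hypercontractivity, $\mathbb EY^4\le81(\mathbb EY^2)^2$. The Paley–Zygmund inequality then gives $|Y|\ge\Gamma eq/2$ with probability at least $1/144$. By Markov's inequality, $g^\top\Phi g\le300q$ except with probability $1/300$. So $\mathcal E$ has conditional probability at least $1/144-1/300>1/300$.

By (12), $P_\theta(\mathcal E)\le C/\Gamma$. Applying Lemma 5 with $\delta/600$ in place of $\delta$, we get

$$P_0(\mathcal B)\le300\,Q_\theta(\mathcal E\cap\mathcal G)\le\delta/2+C'_\delta\,\Gamma^{-1/2}.$$

Taking $\Gamma=C_\delta$ large enough finishes the proof. ∎

### A.8 Proof of Theorem 2 and Corollary 1

An estimator can ignore extra rows, so we may assume that $n=\lfloor\alpha q\rfloor$.

*A test polynomial.* By Lemma 3(c), $\mu$ charges $(-\infty,0)$. Approximate $\max(-\lambda,0)$ uniformly on the support of $\mu$ by a polynomial, and let $f$ be its square. For a close enough approximation,

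$$P_0\{f(H)\succeq0\}\to1,\qquad\int\lambda f(\lambda)\,d\mu=-3c_1<0.\tag{13}$$

Let $d$ be the degree of $f$. Only (13) is used below.

*Partial fractions.* Put $\theta_k=4^{-k}\theta_0$ for $k=0,\dots,d$, where $\theta_0=c_2\eta$. The constant $c_2\le1/5$ is small enough that Proposition 1 applies to every $\theta_k$ with $\delta=1/\{2(d+1)\}$.

On $\mathcal G$, the matrices attached to these values are

$$\Phi_k=\tau_k^{-1}(I-\beta_kH)^{-1},\qquad\beta_k=s_k/\tau_k,\qquad\tau_k\in[3/4,5/4].$$

The $\beta_k$ are random. However, they always satisfy $c\theta_0\le\beta_k\le C\theta_0$, $\beta_{k+1}\le\beta_k/2$ and $\beta_k\Lambda\le1/3$. Define

$$h(\lambda)=\frac{f(\lambda)}{\prod_{k=0}^d(1-\beta_k\lambda)}=\sum_{k=0}^d\frac{\xi_k}{1-\beta_k\lambda},\qquad\xi_k=\frac{f(1/\beta_k)}{\prod_{l\ne k}(1-\beta_l/\beta_k)}.$$

Then $|\xi_k|\le C\theta_0^{-d}$ and $\|h(H)-f(H)\|\le C\theta_0$. Also $h(H)\succeq0$ whenever $f(H)\succeq0$.

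*The lower bound.* Let $M\succeq0$, and put $N=J^{1/2}MJ^{1/2}$ and $e=R_\eta(M)+n^{-1/2}$. If $e>1/C_\delta$, there is nothing to prove. Otherwise, for large $q$, the following all hold with positive $P_0$-probability:

- the event $\mathcal G$, together with $f(H)\succeq0$;
- the bound $q^{-1}\mathrm{Tr}\{Hf(H)\}\le-2c_1$;
- the bounds $q^{-1}|\mathrm{Tr}\{(N-H)\Phi_k\}|\le C_\delta e$ for all $k$.

On this event, because $N$ and $h(H)$ are both PSD,

$$\begin{aligned}0\le\frac1q\mathrm{Tr}\{Nh(H)\}&=\frac1q\mathrm{Tr}\{Hh(H)\}+\frac1q\sum_k\xi_k\tau_k\mathrm{Tr}\{(N-H)\Phi_k\}\\&\le-2c_1+C\theta_0+C\theta_0^{-d}e.\end{aligned}$$

Choose $c_2$ so that $C\theta_0\le c_1$. Then $e\ge c\eta^d$ for all large $q$, uniformly over $M$. Since $n\to\infty$, this proves the first assertion.

*The case $d=1$.* Let $\rho_\infty=\int t\,d\nu\ge1/K$, and take $f(\lambda)=(1+\rho_\infty)\gamma-\lambda$. Suppose that $\gamma$ exceeds a large constant depending only on $K$. Then Lemma 3(a) and $H\preceq S_\zeta$ give $P_0\{f(H)\succeq0\}\to1$. By Lemma 3(b),

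$$\int\lambda f\,d\mu\le(1-\rho_\infty^2)\gamma-\gamma<0.$$

So (13) holds with $d=1$.

*The corollary.* If $\|F\|\to t_+$, inserting any fixed $\kappa\in(t_+,1)$ in (2) shows that $\limsup n^*/q\le\alpha^*$. Part (a) then follows from Theorem 1. Part (b) follows from Theorem 2.

For the last claim, pass to a subsequence along which both $n/q$ and the spectral distribution of $F$ converge. Jensen's inequality gives $\alpha^*\ge(1-\sqrt{\rho_\infty})^{-2}$, so Theorem 2 applies. ∎

### A.9 Proof of Theorem 3

It suffices to treat one half of the sample. Fix a small $\delta=\delta(K)$ and let $n\ge C_\delta q$. Each application of (T3) below fails with probability at most $2e^{-cn}$.

Apply (T3) to the vectors $a_i$ of Section A.3 in both halves. This gives $\|\widehat S-\Sigma\|\le2\delta$ and $\|\Sigma_0-\Sigma\|\le2\delta$. In particular $\Sigma_0\succeq I/(2K)$.

Given such a $\Sigma_0$, the $\mu_i$ are i.i.d. with bounded sub-Gaussian norm, and

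$$\mathbb ES_E=\Sigma_0+\mathbb E\{\Sigma_0J_O(\Sigma-\Sigma_0)J_O\Sigma_0\}.$$

The average of $\mu_i\mu_i^\top$ is within $\delta$ of its mean, by (T3). So is the average of the bounded matrices $V_i$, with the same failure probability, by Hoeffding's inequality on a $1/4$-net. Hence $\|\widehat S-S_E\|\le C\delta$.

Let $\hat\rho$ be the vector of empirical missing rates. Write $\Omega=\Omega_0+\Omega_1$, where $\Omega_0$ has diagonal entries $\hat\rho_j$ and off-diagonal entries $\hat\rho_j\hat\rho_k$. Then $\Omega_1$ is the off-diagonal part of the empirical covariance of the masks. Apply (T3) to the centred masks with a constant coordinate appended. This gives $\|\hat\rho-\rho\|\le\delta$ and $\|\Omega_1\|\le C\delta$.

Elementwise division by $\Omega_0$ consists of multiplying on both sides by $\mathrm{diag}(\hat\rho)^{-1}$ and correcting the diagonal. So $\|A\oslash\Omega_0\|\le C\|A\|$ for every $A$. Schur's inequality $\|A\odot A'\|\le\|A\|\|A'\|$ now yields

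$$\|\Delta\|\le C\|\Omega_0\odot\Delta\|\le C\|\widehat S-S_E\|+C\delta\|\Delta\|.$$

Hence $\|\Delta\|\le C\delta$.

On the missing coordinates, $V_i$ is a Schur complement of $\Sigma_0$, so it is at least $I/(2K)$ there. For small $\delta$, all three stages are therefore defined.

On this event, and given the data, the average of $(v^\top\tilde\varepsilon_i)^2$ has mean

$$v^\top(S_E+\Omega\odot\Delta)v=v^\top\widehat Sv.$$

Its variance is at most $Cn^{-2}\sum_i\{1+(v^\top\mu_i)^2\}\le C/n$. The bound on $\widehat S$ in Theorem 1(a) completes the proof. ∎
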